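\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\Cstr}{C_{\mathrm{str}}}
\newcommand{\Cbit}{C_{\mathrm{bit}}}
\DeclareMathOperator{\Prb}{\mathbb P}
\DeclareMathOperator{\Tr}{Tr}

\title{Individually Openable Bit Commitments over Quantum Channels: Capacity and Entanglement Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks
\begin{document}
\maketitle

\begin{abstract}
We study commitment to many bits over $n$ uses of a noisy channel when each bit can be opened on its own, in any order, while the others stay hidden. Classical protocols are known to need $\Omega(\kappa)$ channel uses per bit to reach error $2^{-\kappa}$, so their rate vanishes with the error. We show that preshared entanglement removes this obstruction, and we find how much of it is needed. Suppose that the commit phase is interactive, that $\kappa\to\infty$ with $\kappa\le n^{1/10}$, and that $\eta\kappa$ ebits are available per channel use. Then the capacity of every finite-dimensional quantum channel is $\min\{\Cstr,\eta\}$, where $\Cstr$ is its interactive string commitment capacity with unrestricted entanglement. To first order, separate openings therefore cost no additional channel uses and exactly $\kappa$ ebits per bit. In particular, a bounded entanglement rate gives rate zero over every channel, whereas enough entanglement raises the rate of a binary symmetric channel with crossover probability $p\in(0,1/2)$ from zero to at least $h_2(p)$.
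\end{abstract}

\section{Introduction}

A commitment \cite{blum} lets a sender, Alice, fix a value now and disclose it later to a receiver, Bob. Bob should accept an honest disclosure (correctness) and should learn nothing before it (hiding), and Alice should be unable to change the value in between (binding). Many applications use a large number of commitments and open only some of them. In the zero-knowledge proofs of \cite{gmw}, for instance, the verifier selects the commitments to be opened, and the remaining ones must stay secret.

Noiseless communication, even quantum, does not provide commitment with information-theoretic security \cite{mayers,lochau}, but a noisy channel can \cite{crepeau}. The optimal rate was found for discrete memoryless channels in \cite{wni} and studied for classical--quantum channels in \cite{wni,hw}. Recently, Chou \cite{chou} treated channels with quantum inputs, assisted by $E$ ebits per use. For a class of $d$-dimensional channels that apply a random Heisenberg--Weyl operator $Z$ and output a flag $F$, he obtained the noninteractive capacity $\min\{H(Z|F),\log_2d+E\}$. All these capacities concern a single string that is opened in one piece. For bits that are opened separately, Ranellucci, Tapp, Winkler, and Wullschleger \cite{rtww} proved that a classical protocol needs $\Omega(\kappa m)$ uses of a noisy channel, or of oblivious transfer, to produce $m$ commitments with error $2^{-\kappa}$. Classically, the capacity for bit commitments is thus zero.

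In this paper, we consider individually openable bits in the interactive, entanglement-assisted model of \cite{chou}. Dishonest parties have unbounded quantum memory and may choose the opened positions adaptively, and the honest receiver stops at the first rejected opening. The relevant measure of entanglement turns out to be the number $\eta$ of ebits per channel use and per bit of security.

Our main result is that, for every finite-dimensional channel and every security parameter $\kappa_n\to\infty$ with $\kappa_n\le n^{1/10}$, the capacity equals $\min\{\Cstr,\eta\}$. Here $\Cstr$ is the interactive string commitment capacity with unrestricted entanglement. Hence, with enough entanglement, bits are committed at the same rate as strings. Neither resource gives a positive rate without the other, and this effect occurs already for classical channels. We do not evaluate $\Cstr$, but the known lower bounds on it give explicit positive rates, and give the exact capacity when $\eta$ is below those bounds.

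For achievability, we convert string commitments into bit commitments at a rate tending to one. The goal is to give Alice, for each random bit $x$, a tag $T$, and to give Bob $w=T+x\delta$, where $\delta$ is a secret of about $\kappa$ bits shared by many positions. Alice cannot change $x$ without guessing $\delta$. To create this correlation, she teleports a superposition over all values of Bob's secrets, with random linear phases. She uses the string commitments only for secret shares of the bits, the phases, and a small amount of auxiliary data. Bob opens a few shares and uses them to test the coherence of the state without disturbing it. The test certifies that Alice does not know his secrets. The unopened shares keep the phases random, which leaves Bob with no more than he would obtain by measuring. The tags are thus paid for in entanglement, while the noise is spent on the bits. A second lemma reduces the error of an arbitrary string commitment exponentially, so that the construction applies to every channel.

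For the converse, we follow the entropy of Bob's purified system given the public transcript. It is at most $n\log_2d+\log_2K$ after the commit phase, where $K$ is the Schmidt rank of the preshared state. Each opening must lower it by about $\kappa$ bits, since otherwise Alice could imitate the opening of the opposite bit.

\emph{Comparison with the most closely related work.}
The protocol in \cite{rtww} reaches a constant rate when only a constant number of commitments are opened. To our knowledge, no information-theoretically secure protocol over a noisy channel was known to have positive rate, vanishing error, and unrestricted openings. Our converse combines the idea of \cite{rtww}, that every opening consumes correlation, with an entropic form of the dimension bound in \cite{chou}. Quantum protocols were shown to beat classical bounds for reversing oblivious transfer in \cite{ww}, while \cite{wthr} shows that they cannot significantly increase the number of committed bits. Several ingredients of our protocol are known. Commitments from tags appear in \cite{rivest,nnob}, and the classical consistency test is of the kind used in \cite{cdddn,ligero}. Opening a sample of commitments to constrain a quantum state goes back to \cite{bbcs,bf}, and coherent versions of classical correlations were studied in \cite{sss}. The new step is the use of secret-shared phases, which makes a single state both verifiable and hiding.

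Sections~\ref{sec:not} and~\ref{sec:prob} fix the notation and the model. Section~\ref{sec:main} states the results, which are proved in Sections~\ref{sec:ach} and~\ref{sec:conv}. Section~\ref{sec:end} lists open questions, and the appendix proves the error reduction lemma.

\section{Notation}\label{sec:not}

We write $[m]\triangleq\{1,\dots,m\}$, and $s_\cI$ for the restriction of a string $s$ to a set $\cI$. Entropy $H$, mutual information $I$, and relative entropy $D$ are in bits, and $h_2$ is the binary entropy. For a finite field $\F$ of characteristic two, let $\chi(x)\triangleq(-1)^{\operatorname{tr}x}$, where $\operatorname{tr}$ is the trace to $\F_2$. The $\ell$th unit column vector is $e_\ell$. For matrices $G_j$ with the same number of rows, $G_\cJ$ is obtained by placing the $G_j$, $j\in\cJ$, side by side. For Hermitian operators, $\langle A,B\rangle\triangleq\Tr(AB)$, and $A\preceq B$ means that $B-A$ is positive semidefinite.

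\section{Problem Statement}\label{sec:prob}

\subsection{Channel model}

Let $\cN:A\to B$ be a finite-dimensional quantum channel with input dimension $d$. Fix an isometric extension $A\to BW$. Neither party can access the environment $W$.

\subsection{Commitment protocols}

In an $(n,K)$ \emph{commit phase}, Alice has a classical input, and the parties start from a pure state of Schmidt rank at most $K$. They use $\cN$ $n$ times, apply local operations, and exchange authenticated classical messages in both directions according to a fixed finite schedule. All alphabets and all registers of honest parties are finite. At the end, Bob holds a classical register $C_{\mathrm{com}}$, which includes the transcript, and a quantum register $B_{\mathrm{aux}}$. An \emph{extractor} is a POVM on $B_{\mathrm{aux}}W^n$ selected by the value of $C_{\mathrm{com}}$. Its outcome is denoted by $\widetilde S$.

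We first recall the interactive protocols of \cite{chou}, with a single error parameter.

\begin{definition}\label{def:str}
An $(n,k,K,\varepsilon)$ \emph{string protocol} is an $(n,K)$ commit phase with input $s\in\{0,1\}^k$, followed by one classical reveal message. From this message and $C_{\mathrm{com}}$, Bob computes a string or rejects. We require the following.
\begin{enumerate}
\item \emph{Correctness.} If both parties are honest, Bob outputs $s$ with probability at least $1-\varepsilon$.
\item \emph{Hiding.} For every dishonest Bob, there is a state $\tau$ such that his state $\theta_s$ after the commit phase satisfies $\|\theta_s-\tau\|_1\le\varepsilon$ for all $s$.
\item \emph{Binding.} For every dishonest commit strategy of Alice, there is an extractor such that, under every reveal strategy, Bob outputs a string other than $\widetilde S$ with probability at most $\varepsilon$.
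\end{enumerate}
Let $\Cstr(\cN)$ be the supremum of $\liminf_nk_n/n$ over sequences of $(n,k_n,K_n,\varepsilon_n)$ string protocols with $\varepsilon_n\to0$ and arbitrary $K_n$. This is the quantity called $C^{\mathrm{EA}}_{\mathrm{com,int}}(\cN)$ in \cite{chou}.
\end{definition}

\begin{definition}\label{def:bit}
An $(n,m,K,\varepsilon)$ \emph{bitwise protocol} is an $(n,K)$ commit phase with input $s\in\{0,1\}^m$, followed by openings of distinct positions in an arbitrary order. To open a position, Alice sends one classical message. From $C_{\mathrm{com}}$ and the opening messages so far, Bob computes a bit or rejects. Once he has rejected, he rejects all later openings. We require the following.
\begin{enumerate}
\item \emph{Correctness.} For every $s$ and every order, if both parties are honest, then with probability at least $1-\varepsilon$ Bob outputs $s_i$ at every position $i$.
\item \emph{Hiding.} Consider any dishonest Bob who, after the commit phase, adaptively requests openings and stops when he wishes. Let $\theta_{s,\cI}$ be his subnormalized final state on the event that the set of requested positions is $\cI$. There are positive semidefinite operators $\tau_{\cI,u}$, $u\in\{0,1\}^{\cI}$, such that for all $s$,
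\[
\sum_{\cI\subseteq[m]}\|\theta_{s,\cI}-\tau_{\cI,s_\cI}\|_1\le\varepsilon .
\]
\item \emph{Binding.} For every dishonest commit strategy of Alice, there is an extractor with outcome $\widetilde S\in\{0,1\}^m$ such that, under every opening strategy,
\[
\Prb[\text{Bob outputs }1-\widetilde S_i\text{ at some position }i]\le\varepsilon .
\]
The opening strategy may choose the positions adaptively and may observe Bob's decisions.
\end{enumerate}
\end{definition}

A party may announce an abort during the commit phase, after which only dummy messages are sent and Bob rejects every opening. Note that $\varepsilon$ bounds the error of all $m$ commitments together.

\begin{definition}
Fix a sequence $\kappa_n\to\infty$ and $\eta\in[0,\infty]$. A rate $R$ is achievable if, for all large $n$, there are $(n,m_n,K_n,2^{-\kappa_n})$ bitwise protocols with
\[
\liminf_{n\to\infty}\frac{m_n}{n}\ge R,
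\qquad
\limsup_{n\to\infty}\frac{\log_2K_n}{n\kappa_n}\le\eta .
\]
The supremum of the achievable rates is $\Cbit(\eta;\cN)$. The value $\eta=\infty$ places no restriction on the entanglement.
\end{definition}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\cN$ be a finite-dimensional quantum channel, and let $\kappa_n\to\infty$ with $\kappa_n\le n^{1/10}$. For every $\eta\in[0,\infty]$,
\[
\Cbit(\eta;\cN)=\min\{\Cstr(\cN),\eta\}.
\]
\end{theorem}

\begin{proof}
See Section~\ref{sec:ach} for the lower bound and Section~\ref{sec:conv} for the upper bound.
\end{proof}

The bound by $\eta$ has a finite-length form that needs no condition on $\kappa$.

\begin{theorem}\label{thm:conv}
Every $(n,m,K,2^{-\kappa})$ bitwise protocol over a channel with input dimension $d$ satisfies
\begin{equation}\label{eq:conv}
m(\kappa-4)\le n\log_2d+\log_2K .
\end{equation}
In particular, if $\log_2K=O(n)$ and the error tends to zero, then $m/n\to0$.
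\end{theorem}

\begin{proof}
See Section~\ref{sec:conv}.
\end{proof}

We now apply Theorem~\ref{thm:main} to classical channels. Recall that such a channel is nonredundant if no input has an output distribution that is a mixture of those of the other inputs.

\begin{corollary}\label{cor:cl}
Let $\cN$ be a finite nonredundant classical channel, regarded as a quantum channel that measures its input, and let $H^\star\triangleq\max_{P_X}H(X|Y)$. For $\kappa_n$ as in Theorem~\ref{thm:main},
\begin{equation}\label{eq:cor}
\Cbit(\eta;\cN)=\eta\quad\text{if }\eta\le H^\star,
\qquad
\Cbit(\eta;\cN)\ge H^\star\quad\text{if }\eta\ge H^\star .
\end{equation}
For a binary symmetric channel with crossover probability $p\in(0,1/2)$, $H^\star=h_2(p)$.
\end{corollary}

\begin{proof}
By \cite[Th.~2]{chou}, which builds on \cite{wni}, every rate below $H^\star$ is achieved by noninteractive string protocols whose extractor is a function of the input sequence. The environment records this sequence, and given it, any quantum register of Alice is independent of the outputs. Hence $\Cstr(\cN)\ge H^\star$.
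\end{proof}

The same conclusion holds for the channels studied in \cite{chou}.

\begin{corollary}
Let $d$ be a prime power, let $(F,Z)\sim q$ with $Z\in\F_d^2$, and let
$\cN(\rho)=\sum_{f,z}q(f,z)|f\rangle\!\langle f|\otimes\mathsf W_z\rho\mathsf W_z^\dagger$,
where $\mathsf W_z$ are the Heisenberg--Weyl operators. Suppose that the supports of the Fourier transforms of the functions $q(f,\cdot)$ together span $\F_d^2$ over the prime field. Then, for $\kappa_n$ as in Theorem~\ref{thm:main}, \eqref{eq:cor} holds with $H^\star=H(Z|F)$. For the quantum erasure channel with erasure probability $p\in(0,1)$, $H^\star=2p\log_2d$.
\end{corollary}

\begin{proof}
The achievability parts of \cite[Th.~1 and Cor.~1]{chou} give $\Cstr(\cN)\ge H^\star$.
\end{proof}

\section{Achievability of Theorem~\ref{thm:main}}\label{sec:ach}

Section~\ref{sub:lem} states two lemmas. The protocol behind the second one is described in Section~\ref{sub:prot} and analyzed in Sections~\ref{sub:hide} and~\ref{sub:bind}. Section~\ref{sub:rate} computes the rates.

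\subsection{From string commitments to bit commitments}\label{sub:lem}

\begin{lemma}\label{lem:amp}
For every $0<R<\Cstr(\cN)$, there are constants $c>0$ and $E_0\in\mathbb N$ such that an $(n,\lceil Rn\rceil,2^{E_0n},2^{-cn})$ string protocol exists for all large $n$.
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

For integers $\lambda\ge4$ and $r\ge1$, set
\begin{equation}\label{eq:par}
\begin{gathered}
N\triangleq\lambda^3,\qquad t\triangleq\lambda^2,\qquad a\triangleq\lceil\log_2N\rceil,\qquad k\triangleq a(N-3t),\\
L\triangleq k+at,\qquad k'\triangleq a\bigl(r+2k\lambda+2N(k+1)\bigr).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:comp}
If there is an $(n_0,k',K_0,\varepsilon_0)$ string protocol over $\cN$ with $\varepsilon_0\le2^{-2N}$, then there is a bitwise protocol over $\cN$ with parameters
\[
\bigl(Nn_0,\;rk,\;K_0^N2^{\lambda k(L+r+1)},\;2^{3-\lambda}\bigr).
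\]
\end{lemma}

\subsection{The protocol}\label{sub:prot}

We use packed secret sharing \cite{fy}. Identify a row vector $x\in\F_2^{1\times L}$ with a polynomial over $\F_{2^a}$ of degree less than $N-2t$, in such a way that the last $at$ bits encode the $t$ coefficients of lowest degree. Evaluation at the $j$th of $N$ distinct points is a linear map $x\mapsto xG_j$ with $G_j\in\F_2^{L\times a}$. Counting roots and interpolating give two properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item If $x\ne0$, then $xG_j\ne0$ for more than $2t$ indices $j$.
\item If $|\cJ|=t$, then the last $at$ rows of $G_\cJ$ form an invertible matrix. Hence $x\mapsto(x_{[k]},xG_\cJ)$ is a bijection.
\end{enumerate}
Let $\F\triangleq\F_{2^\lambda}$. Using a fixed basis of $\F$, we write a row vector over $\F$ as $\lambda$ binary rows. Since the $G_j$ are binary, (P1) and (P2) also hold for $x\in\F^{1\times L}$. A uniformly random $t$-subset $\cJ\subseteq[N]$ misses a given set of at least $t$ indices with probability at most
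\begin{equation}\label{eq:miss}
(1-t/N)^t\le\mathrm e^{-\lambda}\le2^{-\lambda}.
\end{equation}

\emph{Alice's randomness.} The $m=rk$ positions are indexed by $(i,\ell)\in[r]\times[k]$. Alice draws the following independently and uniformly: a matrix $X\in\F_2^{r\times L}$ and, for each $\ell\in[k]$, a row $f_\ell\in\F^{1\times L}$, a row $z_\ell\in\F^{1\times L}$ subject to $z_\ell e_\ell=0$, and a column $M_\ell\in\F^{r+1}$. Let $X^{(\ell)}$ be $X$ with $z_\ell$ appended as row $r+1$.

Let $\cP_0\triangleq\F_2^{1\times L}$ and $\cP_\ell\triangleq\{x\in\cP_0:xe_\ell=0\}$ for $\ell\in[k]$. Let $U_0$ consist of the binary rows of $X,f_1,\dots,f_k$, and let $U_\ell$ consist of those of $z_\ell$. For $0\le\ell\le k$, the rows of $U_\ell$ lie in $\cP_\ell$, and Alice also draws a mask $U'_\ell$ with $2N$ independent uniform rows in $\cP_\ell$. Stack all the $U_\ell$ and $U'_\ell$ into a matrix $U$. Any matrix that can arise in this way is called \emph{valid}. The $j$th \emph{share} is $UG_j$, a string of $k'$ bits.

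\emph{The states.} For $\ell\in[k]$, define the state of $\lambda(L+r+1)$ qubits
\begin{equation}\label{eq:psi}
|\psi_\ell\rangle\triangleq|\F|^{-L/2}\sum_{\Delta\in\F^L}\chi(f_\ell\Delta)\,|\Delta\rangle\,|M_\ell+X^{(\ell)}\Delta\rangle .
\end{equation}
The Fourier basis of this register consists of the unit vectors proportional to $\sum_{\Delta,w}\chi(c\Delta+hw)|\Delta\rangle|w\rangle$, labeled by $c\in\F^{1\times L}$ and $h\in\F^{1\times(r+1)}$. Summing over $\Delta$ shows that $|\psi_\ell\rangle$ is supported on the labels $(c_\ell,h_\ell)$ with
\begin{equation}\label{eq:supp}
c_\ell+h_\ell X^{(\ell)}+f_\ell=0 .
\end{equation}

\emph{Commit phase.}
\begin{enumerate}
\item For $j=1,\dots,N$ in turn, Alice commits to $UG_j$ with the string protocol.
\item Alice teleports $|\psi_1\rangle,\dots,|\psi_k\rangle$ to Bob.
\item For $0\le\ell\le k$, Bob sends a uniform binary matrix $\Gamma_\ell$ with $2N$ rows, and Alice replies with $P_\ell\triangleq\Gamma_\ell U_\ell+U'_\ell$. Bob aborts unless the rows of each $P_\ell$ lie in $\cP_\ell$.
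\item Bob sends a uniform $t$-subset $\cJ\subseteq[N]$, and Alice reveals the shares $j\in\cJ$. Bob aborts unless these reveals are accepted and
\begin{equation}\label{eq:ctest}
P_\ell G_j=\Gamma_\ell(U_\ell G_j)+U'_\ell G_j,\qquad0\le\ell\le k,
\end{equation}
for all $j\in\cJ$, where the right side is computed from the revealed shares.
\item Let $\Pi_\cJ$ project the $k$ registers onto the Fourier labels that satisfy
\begin{equation}\label{eq:qtest}
c_\ell G_j+h_\ell(X^{(\ell)}G_j)+f_\ell G_j=0,\qquad\ell\in[k],
\end{equation}
for all $j\in\cJ$. This projector is also determined by the revealed shares. Bob measures $\{\Pi_\cJ,I-\Pi_\cJ\}$ and aborts on the second outcome.
\item Bob measures each register in the computational basis and obtains $(\Delta_\ell,w_\ell)$. He keeps the $\ell$th coordinate $\delta_\ell$ of $\Delta_\ell$ secret, and sends $\Delta_\ell^-\triangleq\Delta_\ell+\delta_\ell e_\ell$ and the last coordinate $w_{\ell,r+1}$ of $w_\ell$. Alice computes
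\[
T_\ell\triangleq M_\ell+X^{(\ell)}\Delta_\ell^-
\]
and aborts unless $T_{\ell,r+1}=w_{\ell,r+1}$ for all $\ell\in[k]$.
\item Alice sends $Y_{i\ell}\triangleq s_{i\ell}+X_{i\ell}$ for all $(i,\ell)\in[r]\times[k]$.
\end{enumerate}

\emph{Opening of $(i,\ell)$.} Alice sends $(b,T)=(s_{i\ell},T_{\ell,i})$. Bob outputs $b$ if
\begin{equation}\label{eq:open}
w_{\ell,i}=T+(b+Y_{i\ell})\delta_\ell ,
\end{equation}
and rejects otherwise.

The protocol consumes the resources stated in Lemma~\ref{lem:comp}. To verify correctness, suppose that the reveals in Step~4 return the correct shares, which fails with probability at most $t\varepsilon_0\le2^{-\lambda}$. Then \eqref{eq:ctest} holds by linearity. By \eqref{eq:supp}, Step~5 accepts and leaves the state unchanged. Step~6 therefore gives $w_\ell=T_\ell+\delta_\ell X^{(\ell)}e_\ell$. Since $z_\ell e_\ell=0$, the last coordinate of this identity is Alice's check, and the other coordinates are \eqref{eq:open}.

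\begin{remark}
Apart from the string commitments, the quantum part of the protocol consists of preparing stabilizer states, teleporting them, and measuring Pauli operators. The openings use only classical data, and each has $\lambda+1$ bits besides its position.
\end{remark}

\subsection{Hiding}\label{sub:hide}

Fix $s$ and a dishonest Bob. The output of each experiment below is Bob's final state together with the set $\cI$ of requested positions. The states \eqref{eq:psi} do not depend on his messages. We may thus give them to him before Step~1, since he can then reproduce the teleportation himself.

For each $t$-subset $\cJ$, let $\mathsf E_\cJ$ be the experiment in which Alice commits to the zero string in the executions $j\notin\cJ$, and only the branch where Bob sends $\cJ$ in Step~4 is kept. Its output is subnormalized, with trace $\pi_\cJ$. (A missing or malformed message is replaced by a default value.) Compare $\mathsf E_\cJ$ with the same branch of the real experiment by fixing $U$ and the $M_\ell$ and switching the executions $j\notin\cJ$ one at a time. Execution $j$ is never revealed on this branch, so the rest of the experiment is a dishonest receiver for it, and the switch costs at most $2\varepsilon_0$ in trace norm. There are at most $2^N$ sets $\cJ$. Hence the real output is within
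\begin{equation}\label{eq:hyb}
2^N\cdot2N\varepsilon_0\le2N2^{-N}\le2^{-\lambda}
\end{equation}
of the sum of the outputs of the $\mathsf E_\cJ$. In particular, $\sum_\cJ\pi_\cJ\le1+2^{-\lambda}$.

We now rewrite $\mathsf E_\cJ$ without changing its output. The mask $U'_\ell$ is used only through $U'_\ell G_\cJ$ and $P_\ell$. Thus $P_\ell$ can be drawn uniformly among the matrices with rows in $\cP_\ell$ that satisfy \eqref{eq:ctest} for $j\in\cJ$. This requires only $\Gamma_\ell$ and $UG_\cJ$.

Let $\mathcal V\subseteq\F^L$ be the column span of $G_\cJ$, and let $\mathcal K\triangleq\F^k\times\{0\}^{at}$. By (P2), $\F^L=\mathcal K\oplus\mathcal V$. For $v\in\mathcal V$, the values $f_\ell v$ and $X^{(\ell)}v$ are determined by $UG_\cJ$. Also by (P2), the first $k$ columns of $U$ are independent of $UG_\cJ$. The first $k$ coordinates of $f_\ell$ now appear only in the phase in \eqref{eq:psi}, and averaging over them removes all coherence between values of $\Delta$ with different $\mathcal K$-components. Alice may therefore draw $p_\ell\in\mathcal K$ uniformly and send
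\[
|\mathcal V|^{-1/2}\sum_{v\in\mathcal V}\chi(f_\ell v)\,|p_\ell+v\rangle\,|M'_\ell+X^{(\ell)}v\rangle,
\qquad M'_\ell\triangleq M_\ell+X^{(\ell)}p_\ell .
\]
Everything that Bob receives before Step~6 is then generated from
\[
\Omega\triangleq\bigl(UG_\cJ,(p_\ell,M'_\ell)_{\ell\in[k]}\bigr).
\]
Since the $M_\ell$ are uniform, $\Omega$ is independent of the first $k$ columns of $X,z_1,\dots,z_k$.

Let $\Delta_\ell^-$ now denote the arbitrary vector that Bob sends in Step~6. Write $\Delta_\ell^-+p_\ell=q_\ell+v_\ell$ with $q_\ell\in\mathcal K$ and $v_\ell\in\mathcal V$. Then
\begin{equation}\label{eq:tag}
T_\ell=\bigl(M'_\ell+X^{(\ell)}v_\ell\bigr)+X^{(\ell)}q_\ell ,
\end{equation}
where both $q_\ell$ and the term in parentheses are determined by $\Omega$ and Bob's message. Suppose that $q_\ell\notin\F e_\ell$ for some $\ell$. For the first such $\ell$, the value $z_\ell q_\ell$ is uniform on $\F$ given $\Omega$ and Bob's view, so Alice's check passes with probability at most $2^{-\lambda}$. Let $\mathsf E'_\cJ$ be the experiment in which Alice always aborts in this case. Its output is within $2^{1-\lambda}\pi_\cJ$ of that of $\mathsf E_\cJ$.

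In the remaining case, $q_\ell=\xi_\ell e_\ell$ with $\xi_\ell\in\F$ for all $\ell$. Since $z_\ell e_\ell=0$, the result of Alice's check depends only on $\Omega$ and Bob's message. The matrix $Y$ is uniform and independent of $\Omega$ and Bob's earlier view. By \eqref{eq:tag},
\[
T_{\ell,i}=\bigl(M'_\ell+X^{(\ell)}v_\ell\bigr)_i+(s_{i\ell}+Y_{i\ell})\xi_\ell .
\]
Hence $\mathsf E'_\cJ$ can be run by drawing $\Omega$ and a uniform $Y$, and reading $s_{i\ell}$ only when Bob requests $(i,\ell)$. The part of its output with requested set $\cI$ depends on $s$ only through $s_\cI$. Let $\tau_{\cI,s_\cI}$ be the sum of these parts over $\cJ$. With \eqref{eq:hyb}, we obtain
\[
\sum_\cI\|\theta_{s,\cI}-\tau_{\cI,s_\cI}\|_1\le2^{-\lambda}+2^{1-\lambda}(1+2^{-\lambda})\le2^{3-\lambda}.
\]

\subsection{Binding}\label{sub:bind}

Fix a dishonest commit strategy of Alice. For each $j$, it induces a commit strategy against the $j$th string commitment, in which all other parts of the protocol are simulated internally. Definition~\ref{def:str} provides an extractor for this strategy. Its outcome $\sigma_j$ is called the \emph{extracted share}. The $N$ extractors act on disjoint registers that the rest of the protocol leaves untouched, so we may apply them immediately after Step~1.

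The continuation of the experiment up to Alice's message in Step~4 is a reveal strategy for execution $j$. Hence, except with probability $N\varepsilon_0\le2^{-\lambda}$, every accepted reveal equals the extracted share. At this additive cost, it suffices to bound Alice's success against a receiver who ignores the reveal messages and uses the extracted shares in \eqref{eq:ctest} and \eqref{eq:qtest}.

Call $(\sigma_j)_{j\in[N]}$ \emph{decodable} if there is a valid matrix $\bar U$ with $\bar UG_j=\sigma_j$ for all but at most $t$ indices $j$. By (P1), $\bar U$ is unique. It defines $\bar X$, $\bar f_\ell$, $\bar z_\ell$, and $\bar X^{(\ell)}$, with $\bar z_\ell e_\ell=0$. The extractor of the bitwise protocol outputs
\[
\widetilde S_{i\ell}\triangleq Y_{i\ell}+\bar X_{i\ell}
\]
if the shares are decodable and no party has aborted, and the zero string otherwise. It does not depend on the opening strategy. From now on, we fix an opening strategy and condition on the extracted shares.

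\emph{Case 1: the shares are not decodable.} Fix $\mathcal E\subseteq[N]$ with $|\mathcal E|\le t$. Place the extracted shares $j\notin\mathcal E$ side by side, and let $V_\ell$ and $V'_\ell$ be the groups of rows that correspond to $U_\ell$ and $U'_\ell$. Let $\phi_\ell$ be the quotient map by the subspace $\{xG_{[N]\setminus\mathcal E}:x\in\cP_\ell\}$, applied row by row. Since the shares are not decodable, there is an $\ell$ for which $\phi_\ell(V_\ell)$ and $\phi_\ell(V'_\ell)$ are not both zero. If a reply with rows in $\cP_\ell$ satisfies \eqref{eq:ctest} for all $j\notin\mathcal E$, then
\[
\Gamma_\ell\,\phi_\ell(V_\ell)=\phi_\ell(V'_\ell).
\]
This is impossible if $\phi_\ell(V_\ell)=0$. Otherwise, the $2N$ rows of the equation hold independently, each with probability at most $1/2$. Take a union bound over the at most $2^N$ sets $\mathcal E$. Except with probability $2^{-N}$, every reply that passes Step~3 violates \eqref{eq:ctest} at more than $t$ indices. By \eqref{eq:miss}, Bob continues past Step~4 with probability at most $2^{-N}+2^{-\lambda}$.

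\emph{Case 2: the shares are decodable.} Let $\Pi$ project Bob's $k$ registers onto the Fourier labels with
\[
c_\ell+h_\ell\bar X^{(\ell)}+\bar f_\ell=0\qquad\text{for all }\ell\in[k].
\]
It commutes with every $\Pi_\cJ$. For any other label, the left side is a nonzero vector $x$ for some $\ell$. By (P1), more than $t$ indices $j$ satisfy both $xG_j\ne0$ and $\sigma_j=\bar UG_j$, and each of them violates \eqref{eq:qtest}. By \eqref{eq:miss},
\begin{equation}\label{eq:op}
\mathbb E_\cJ\bigl[\Pi_\cJ(I-\Pi)\bigr]\preceq2^{-\lambda}I .
\end{equation}
For fixed $\cJ$, let $|\Psi_\cJ\rangle$ purify the global state after Step~4. Its marginal on the $k$ registers does not depend on $\cJ$, because Steps~3 and~4 do not act on them. Alice's success probability given $\cJ$ has the form $\|O_\cJ\Pi_\cJ|\Psi_\cJ\rangle\|^2$, where the contraction $O_\cJ$ describes the rest of the experiment. It is at most
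\begin{equation}\label{eq:split}
2\bigl\|O_\cJ\Pi\,\Pi_\cJ|\Psi_\cJ\rangle\bigr\|^2+2\bigl\|(I-\Pi)\Pi_\cJ|\Psi_\cJ\rangle\bigr\|^2 .
\end{equation}
By \eqref{eq:op}, the second term has mean at most $2\cdot2^{-\lambda}$.

For the first term, we show that Alice succeeds with probability at most $2^{-\lambda}$ whenever Step~6 starts from a unit vector in the range of $\Pi$. For $M=(M_1,\dots,M_k)$, let $|\bar\psi_M\rangle$ be the product of the states \eqref{eq:psi} formed with $\bar f_\ell$, $\bar X^{(\ell)}$, and $M_\ell$. These $|\F|^{k(r+1)}$ vectors are orthonormal, they lie in the range of $\Pi$ by \eqref{eq:supp}, and their number equals the rank of $\Pi$. The global vector is therefore of the form $\sum_M|\bar\psi_M\rangle|\varphi_M\rangle$, where $|\varphi_M\rangle$ belongs to all other systems.

Bob's outcome $(\Delta_\ell,w_\ell)_\ell$ determines $M_\ell=w_\ell+\bar X^{(\ell)}\Delta_\ell$. This outcome has probability $|\F|^{-kL}\|\varphi_M\|^2$, and it leaves the other systems in a state proportional to $|\varphi_M\rangle$. Thus $(\delta_1,\dots,\delta_k)$ is uniform and independent of the collection formed by $M$, the vectors $\Delta^-_\ell$, and Alice's system. The values
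$w_{\ell,r+1}=M_{\ell,r+1}+\bar z_\ell\Delta_\ell^-$
sent in Step~6 are functions of this collection. By \eqref{eq:open}, an opening $(b,T)$ of $(i,\ell)$ is accepted exactly when
\[
T+M_{\ell,i}+(\bar X\Delta_\ell^-)_i=(b+\widetilde S_{i\ell})\delta_\ell .
\]
As long as Alice claims $b=\widetilde S_{i\ell}$, Bob's decisions do not involve his secrets. Her first opening with $b\ne\widetilde S_{i\ell}$ is therefore accepted with probability at most $2^{-\lambda}$. If it is rejected, so are all later ones.

The mean of \eqref{eq:split} is thus at most $4\cdot2^{-\lambda}$, which also exceeds the bound in Case~1. The binding error is at most $5\cdot2^{-\lambda}\le2^{3-\lambda}$. This completes the proof of Lemma~\ref{lem:comp}.

\subsection{Achievable rates}\label{sub:rate}

Fix $0<R<R_1<\min\{\Cstr(\cN),\eta\}$, and let $c$ and $E_0$ be given by Lemma~\ref{lem:amp} for the rate $R_1$. In \eqref{eq:par}, take
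\[
\lambda=\lceil\kappa_n\rceil+3,\qquad r=\lceil Rn/k\rceil,
\]
and set $n_0=\lfloor n/N\rfloor$. Since $\lambda\to\infty$ and $\lambda=O(n^{1/10})$,
\[
\frac{k}{aN}=1-\frac3\lambda\to1,\qquad
\frac{Nk}{r}=O\Bigl(\frac{\lambda^9\log^2\lambda}{n}\Bigr)\to0,\qquad
\frac{n_0}{N}\to\infty .
\]
It follows that $k'=(1+o(1))ar=(1+o(1))Rn_0$. For large $n$, we have $k'\le R_1n_0$ and $2^{-cn_0}\le2^{-2N}$. After padding the shares with zeros, Lemma~\ref{lem:amp} supplies the string protocol required by Lemma~\ref{lem:comp}. We obtain a bitwise protocol with at most $n$ channel uses, error at most $2^{-\kappa_n}$, and $m=rk=(1+o(1))Rn$ bits. Since $L/r\to0$ and $\kappa_n\to\infty$,
\[
\frac{\log_2K}{n\kappa_n}\le\frac{E_0}{\kappa_n}+\frac{\lambda}{\kappa_n}\cdot\frac mn\Bigl(1+\frac{L+1}{r}\Bigr)\to R\le\eta .
\]
Hence $R$ is achievable.

\section{Converse of Theorem~\ref{thm:main}}\label{sec:conv}

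We first prove \eqref{eq:conv} under assumptions weaker than Definition~\ref{def:bit}. They allow interactive openings and quantum verification.

\begin{lemma}\label{lem:conv}
Consider an $(n,K)$ commit phase with uniform input $S\in\{0,1\}^m$, followed by openings of the positions $1,\dots,m$ in this order. Each opening may be any finite protocol of local quantum operations and two-way classical communication. Let $\varepsilon=2^{-\kappa}$. Suppose that, for each $i$, the following hold when both parties are honest until opening $i$ begins.
\begin{enumerate}[(a)]
\item The honest opening outputs $S_i$ with probability at least $1-\varepsilon$.
\item Before the opening, the joint states of $S_{[i-1]}$, the transcript, and Bob's registers given $S_i=0$ and given $S_i=1$ are within $2\varepsilon$ in trace norm.
\item No strategy of Alice in this opening makes Bob output $1-S_i$ with probability greater than $3\varepsilon$.
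\end{enumerate}
Then \eqref{eq:conv} holds.
\end{lemma}

\begin{proof}
We may assume that $\kappa\ge4$. Let $Q$ contain Bob's registers, the channel environments, and the systems that purify his operations. For a fixed transcript, each step of Bob then acts on $Q$ with a single Kraus operator for each public message $y$. Let $\Omega$ be the current transcript, to which $S_i$ is appended when opening $i$ begins. In the honest execution, $H(Q|\Omega)$ is initially at most $\log_2K$ and evolves as follows.
\begin{itemize}
\item A channel use raises it by at most $\log_2d$, by subadditivity and isometric invariance.
\item A step of Bob does not raise it \cite{lindblad}. Indeed, purify the conditional state of $Q$ with a system $Q'$. The joint state is still pure given $y$, so the new average entropy is $H(Q'|y)\le H(Q')$.
\item A message $\mu$ of Alice lowers it by $I(\mu;Q|\Omega)$. Her local operations leave it unchanged, and appending $S_i$ does not raise it.
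\end{itemize}
Let $\iota_i$ be the sum of $I(\mu;Q|\Omega)$ over Alice's messages in opening $i$. Since $\Omega$ is classical, $H(Q|\Omega)\ge0$, and therefore
\begin{equation}\label{eq:budget}
\sum_{i=1}^m\iota_i\le n\log_2d+\log_2K .
\end{equation}

Fix $i$. We compare the honest opening, with states $\rho$, to an imitation, with states $\sigma$. The imitation starts from the same state, but Alice draws each message from its honest conditional distribution $P_{\mu|\Omega}$, using nothing except $\Omega$. For values of $\Omega$ with honest probability zero, she sends a default message. Initially $D(\rho^{\Omega Q}\|\sigma^{\Omega Q})=0$, and Bob's steps do not increase this quantity. A message of Alice turns the block $\sigma_\omega$ of $\sigma^{\Omega Q}$ into the blocks $P(\mu|\omega)\sigma_\omega$. Expanding the logarithm gives
\[
D(\rho^{\Omega\mu Q}\|\sigma^{\Omega\mu Q})=I(\mu;Q|\Omega)_\rho+D(\rho^{\Omega Q}\|\sigma^{\Omega Q}).
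\]
Hence the relative entropy at the end of the opening is at most $\iota_i$.

The imitation uses only the transcript, $S_{[i-1]}$, and one bit in the role of $S_i$. Let $p_{b,b'}$ be the probability that Bob outputs $b$ when this bit is set to $b$, conditioned on $S_i=b'$. By (c), $(p_{0,1}+p_{1,0})/2\le3\varepsilon$. By (b), $|p_{b,0}-p_{b,1}|\le\varepsilon$. Bob thus outputs $S_i$ with probability $(p_{0,0}+p_{1,1})/2\le4\varepsilon$ in the imitation, and with probability at least $1-\varepsilon$ in the honest opening. Data processing yields
\[
\iota_i\ge(1-\varepsilon)\log_2\frac1{4\varepsilon}-1\ge\kappa-4,
\]
where we used $\kappa2^{-\kappa}\le1$. Substituting into \eqref{eq:budget} proves the lemma.
\end{proof}

Now consider an $(n,m,K,\varepsilon)$ bitwise protocol. Correctness gives (a). Hiding, applied to the receiver who follows the protocol, requests $1,\dots,i-1$, and stops, gives (b). For (c), take the extractor for the strategy that draws $S$ uniformly and commits to it honestly. Opening all positions honestly shows that $\Prb[\widetilde S\ne S]\le2\varepsilon$, by correctness and binding. This probability does not depend on the opening strategy, so every strategy satisfies
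\[
\Prb[\text{Bob outputs }1-S_i]\le\Prb[\widetilde S\ne S]+\Prb[\text{Bob outputs }1-\widetilde S_i]\le3\varepsilon .
\]
This proves Theorem~\ref{thm:conv}. Dividing \eqref{eq:conv} by $n\kappa_n$ gives $\Cbit(\eta;\cN)\le\eta$.

Finally, let Alice send all $m$ opening messages together, and let Bob accept only if he accepts each of them. The result is an $(n,m,K,2\varepsilon)$ string protocol. Correctness and binding are inherited. For hiding, a receiver who requests nothing satisfies $\|\theta_{s,\emptyset}-\theta_{0,\emptyset}\|_1\le2\varepsilon$. Hence $\Cbit(\eta;\cN)\le\Cstr(\cN)$, which completes the proof of Theorem~\ref{thm:main}.

\section{Concluding Remarks}\label{sec:end}

For every finite-dimensional channel, and for $\kappa_n\to\infty$ with $\kappa_n\le n^{1/10}$, we showed that individually openable bits can be committed at every rate below the entanglement-assisted interactive string commitment capacity. The necessary and sufficient amount of entanglement is $(1+o(1))\kappa_n$ ebits per bit. The factor $\kappa$ in the classical bound of \cite{rtww} thus persists in the quantum setting, but it can be paid in noiseless entanglement instead of channel uses.

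Our commit phase is interactive, and Bob stores quantum states during it. We do not know whether a positive rate is possible without either feature. We also did not optimize the exponent $1/10$, and it remains to find how fast $\kappa_n$ may grow before the capacity decreases.

\appendix[Proof of Lemma~\ref{lem:amp}]

We use the representation of interactive strategies by Choi operators \cite[Sec.~3 and Ths.~5, 6, 9]{gw}. Fix a finite schedule of finite-dimensional messages between two sides.
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item The strategies of either side form a compact set, which is the intersection of the positive semidefinite cone with an affine space. It contains a positive multiple of the identity.
\item An operator $T\succeq0$ represents an outcome of a final measurement by one side if and only if $T\preceq\Theta$ for a strategy $\Theta$ of that side. Against a strategy $\Xi$ of the other side, the outcome has probability $\langle T,\Xi\rangle$.
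\item If $\langle T,\Xi\rangle\le p$ for all such $\Xi$, then $T\preceq p\Theta$ for some strategy $\Theta$. By scaling and (F1), this applies to every $T\succeq0$.
\end{enumerate}
By the definition of the Choi operator, independent strategies run with interleaved messages are represented by their tensor product, and the final state of the opposite side is linear in this operator.

\emph{Construction.} By the definition of $\Cstr$, we can fix $\delta\in(0,1/5)$ and an $(n_0,k_0,K_0,\varepsilon)$ string protocol with $\varepsilon>0$ such that
\[
(2\varepsilon)^\delta\le\frac14,\qquad\frac{(1-5\delta)k_0-4}{n_0}>R .
\]
In this appendix, set $N\triangleq\lfloor n/n_0\rfloor$ and
\[
L\triangleq\lfloor(1-4\delta)Nk_0\rfloor-2N,\qquad h\triangleq\lceil\delta Nk_0\rceil+2N,\qquad k\triangleq L-h .
\]
Then $k\ge\lceil Rn\rceil$ for large $n$. There are matrices $G_1,\dots,G_N\in\F_2^{L\times k_0}$ such that
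\begin{enumerate}[(i)]
\item every $x\ne0$ has $xG_j\ne0$ for more than $4\delta N$ indices $j$;
\item for $|\cT|\le\delta N$, the last $h$ rows of $G_\cT$ have full column rank.
\end{enumerate}
Indeed, for uniformly random matrices, (i) fails with probability at most $2^L2^N2^{-(1-4\delta)Nk_0}\le2^{-N}$, and (ii) fails with probability at most $2^N2^{\delta Nk_0-h}\le2^{-N}$.

To commit to $s\in\F_2^k$, Alice appends $h$ uniform bits to obtain $x$, and commits to $xG_1,\dots,xG_N$ in turn with the fixed protocol. To reveal, she sends $x$ and the $N$ reveal messages. Bob outputs $x_{[k]}$ if all but at most $\delta N$ of the executions return $xG_j$, and rejects otherwise. This takes at most $n$ channel uses and Schmidt rank at most $K_0^N$. It remains to bound each error by $2^{1-N}$.

\emph{Correctness.} Given $x$, the executions are independent. More than $\delta N$ of them fail with probability at most $2^N\varepsilon^{\delta N}\le2^{-N}$.

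\emph{Hiding.} We combine the duality for strategy norms \cite{gutoski} with a product expansion in the spirit of \cite{mpr}. Let $A_y$ be the strategy formed by an honest Alice committing to $y$ in one execution, together with the channel and the source of the preshared state. Bob's half of that state is its first message. Hiding implies that $\langle T,A_y-A_0\rangle\le\varepsilon$ for every outcome operator $T$ of Bob.

We claim that $A_y-A_0\preceq\varepsilon\Theta_y$ for some strategy $\Theta_y$ of Alice's side. Otherwise, the compact convex set of operators $\varepsilon\Theta-A_y+A_0$ is disjoint from the positive semidefinite cone. Separating them gives a nonzero $T\succeq0$ with $\langle T,A_y-A_0\rangle>\varepsilon\langle T,\Theta\rangle$ for all $\Theta$. By (F1), we can scale $T$ so that $\max_\Theta\langle T,\Theta\rangle=1$. By (F3) and (F2), $T$ is then an outcome operator of Bob with $\langle T,A_y-A_0\rangle>\varepsilon$, a contradiction.

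By the claim and (F1), $\Theta'_y\triangleq\Theta_y-(A_y-A_0)/\varepsilon$ is also a strategy, and
\[
\bigotimes_{j=1}^NA_{xG_j}=\sum_{\cT\subseteq[N]}\varepsilon^{|\cT|}\bigotimes_{j\in\cT}\bigl(\Theta_{xG_j}-\Theta'_{xG_j}\bigr)\otimes\bigotimes_{j\notin\cT}A_0 .
\]
Every product of strategies gives a dishonest Bob a normalized final state. The term $\cT$ thus contributes an operator of trace norm at most $(2\varepsilon)^{|\cT|}$, and it depends only on $xG_\cT$. If $|\cT|\le\delta N$, then $xG_\cT$ is uniform for every $s$ by (ii), so the average of this term does not depend on $s$. Therefore
\[
\|\theta_s-\theta_0\|_1\le2\cdot2^N(2\varepsilon)^{\delta N}\le2^{1-N}.
\]

\emph{Binding.} Now group the honest Bob, the channel, the source, and an extractor $\Lambda$ for one execution into one side. Call the execution \emph{wrong} if Bob outputs a string different from the extracted one, and let $T_\Lambda$ represent this outcome. For a complete commit and reveal strategy $\Xi$ of Alice, $\langle T_\Lambda,\Xi\rangle$ is bilinear in $(\Lambda,\Xi)$, and both variables range over compact convex sets. Binding gives $\max_\Xi\min_\Lambda\langle T_\Lambda,\Xi\rangle\le\varepsilon$. By the minimax theorem, a single $\Lambda$ works for all $\Xi$. By (F3), $T_\Lambda\preceq\varepsilon\Theta$ for a strategy $\Theta$ of Bob's side.

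Apply this extractor to all $N$ executions. Since $T_\Lambda^{\otimes|\cT|}\preceq\varepsilon^{|\cT|}\Theta^{\otimes|\cT|}$, any joint strategy of Alice makes all executions in a set $\cT$ wrong with probability at most $\varepsilon^{|\cT|}$. Except with probability $2^N\varepsilon^{\delta N}\le2^{-N}$, at most $\delta N$ executions are wrong. In that event, if Bob accepts $x$, then $xG_j$ equals the $j$th extracted value for all but at most $2\delta N$ indices. By (i), at most one vector has this property. The extractor that outputs the first $k$ bits of this vector, and zero if there is none, has binding error at most $2^{-N}$. \hfill$\square$

\end{document}
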